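\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vy}{\bm{y}}

\title{Logits as Values: A One-Inequality Proof of the\\ Accuracy Theorem for Scale-Free Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale-Free Attention (SFA) lowers the cost of image attention by replacing distant blocks of tokens with their means. Huang, You, and Chen proved that its Kullback--Leibler (KL) divergence from full attention and its output error are controlled by the size of the blocks relative to their distance. Their proof rests on two separately proved results, Hoeffding's lemma and a sharp total-variation bound for softmax. We give a self-contained proof with the same hypotheses and constants that needs only one inequality. That inequality compares two weighted means and follows by completing a square. Applied to the values, it bounds the error inside a block. Applied to the logits themselves and integrated once, it bounds the error in the block's mass. Applied to the block means, it completes the proof. No second derivative, variance bound, chord bound, or maximization is needed.
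\end{abstract}

\section{Introduction}

Pooling distant tokens makes attention affordable at high resolution, but it introduces two errors. A pooled block receives the wrong total weight, and its values are averaged uniformly instead of by softmax. For SFA, \citet{sfa} control both errors in their main accuracy result, Theorem~4.2 of that paper, with bounds that do not grow with the number of tokens.

The existing proof gives each error its own tool. Hoeffding's lemma controls the mass of a block, and is proved by bounding the variance of a tilted distribution and integrating twice. A total-variation inequality controls the effect of reweighting, and is proved by a chord bound followed by a maximization. A further step converts total variation into a bound on values. The other proofs of these tools discussed in Section~\ref{sec:related} can be substituted, but they still leave two independent arguments.

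Our observation is that the first error is an integral of the second. Let $z$ denote the logits in a block, and let $\langle f\rangle_t$ be the mean of $f$ with weights proportional to $e^{tz}$. Then
\[
\ln\frac{\text{true mass}}{\text{pooled mass}}
=\int_0^1\bigl(\langle z\rangle_t-\langle z\rangle_0\bigr)\,\mathrm dt .
\]
The integrand is the within-block output error when the logits serve as the values. The theorem already requires a bound on that error for arbitrary values, so the mass needs no separate estimate. This leads to two simplifications.

\paragraph{One inequality for both errors.}
We derive the whole theorem from a single comparison of weighted means. Hoeffding's lemma is not assumed. Its constant $1/8$ appears as $\int_0^1(t/4)\,\mathrm dt$.

\paragraph{An algebraic proof of that inequality.}
The comparison itself is known. We prove it directly for means, using one termwise estimate and the identity $(x+y)^2=4xy+(x-y)^2$.

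\section{Related Work}
\label{sec:related}

\paragraph{Pooled attention.}
Both theorems in Section~\ref{sec:theory} are due to \citet{sfa}, whose proof of the accuracy theorem is the only earlier one we know. We keep their reduction from geometry to the range of the logits, their expression of the divergence as a log ratio of normalizers, and their splitting of the output error into two sums. We replace the estimates on which these steps rely. The identity behind their optimality theorem is a Pythagorean relation of the kind studied by \citet{csiszar}.

\paragraph{Stability under reweighting.}
The constant $\tanh(\Delta/4)$ and the use of cross-ratio estimates go back to \citet{birkhoff} and \citet{hopf}. Our Lemma~\ref{lem:mean} is the dual form of the sharp total-variation bound that \citet[Theorem~5.1]{cohen} obtain from the geometry of Hilbert balls. Short proofs through a chord bound appear in \citet[Appendix~H.3]{he}, \citet[Lemma~2.1]{li}, and \citet[Lemma~A.2]{sfa}; Li and Yang finish with the arithmetic--geometric mean (AM--GM) inequality. Closest to our proof of the lemma is that of \citet[Appendix~B]{wu}, who bound the change in the odds of an extremal event and then maximize over its probability. We use the same odds comparison for a $[0,1]$-valued function and complete a square in place of the maximization. As a function of the odds ratio, the resulting bound is the classical coefficient of colligation of \citet{yule}.

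\paragraph{Exponential moments.}
\citet{hoeffding} proves his lemma by reducing to two points and bounding a second derivative. The tilted-variance proof used for SFA can also be found in \citet[Lemma~2.2]{blm}. The optimal bound on the ratio of arithmetic to geometric mean, which is the mass ratio here, is due to \citet{specht}. Writing a log partition function as an integral of mean energies is thermodynamic integration \citep{kirkwood}. Our contribution is to combine this standard identity with the reweighting bound, so that one estimate serves throughout.

\section{Scale-Free Attention}
\label{sec:setup}

Fix one head and one query, and drop the query index. Token $j\in\{1,\dots,N\}$ has a position in $\R^2$, a logit $z_j\in\R$, and a value $\vv_j\in\R^{d_v}$. A partition $\mathcal P$ divides the tokens into nonempty blocks. Tokens treated exactly form singleton blocks, and the remaining blocks are called pooled. For a block $B$ and a function $f$ of the tokens, write $m_B=|B|$ and $\bar f_B=m_B^{-1}\sum_{j\in B}f_j$.

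\subsection{True and pooled masses}

Logits are linear in the keys, so pooling the keys of $B$ produces the logit $\bar z_B$. SFA adds $\ln m_B$ to it. The true and pooled masses, and their totals, are therefore
\begin{equation}
W_B=\sum_{j\in B}e^{z_j},\qquad
\widehat W_B=m_Be^{\bar z_B},\qquad
Z=\sum_BW_B,\qquad
\widehat Z=\sum_B\widehat W_B .
\end{equation}
The block probabilities are $p_B=W_B/Z$ and $\widehat p_B=\widehat W_B/\widehat Z$. The token probabilities are $a_j=e^{z_j}/Z$ and $\widehat a_j=e^{\bar z_B}/\widehat Z$ for $j\in B$. Full attention and SFA return
\begin{equation}
\vy=\sum_ja_j\vv_j,\qquad
\widehat{\vy}=\sum_B\widehat p_B\bar{\vv}_B .
\end{equation}

\subsection{The radial model}

Let $r_j$ be the Euclidean distance from token $j$ to the query. A pooled block has diameter $\ell_B$ and lies at distance $r_B^-=\min_{j\in B}r_j>0$. It follows the radial model if
\begin{equation}
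z_j=b_0-\alpha\ln(r_j/r_*)\qquad(j\in B),
\label{eq:radial}
\end{equation}
where $b_0\in\R$, $\alpha\ge0$, and $r_*>0$ are fixed for the query.

\section{Approximation and Scale Structure}
\label{sec:theory}

We state the two results of \citet{sfa} with their original numbering. For probability vectors, $\KL(\vb\|\va)=\sum_jb_j\ln(b_j/a_j)$, with $0\ln0=0$.

\paragraph{Optimality for a fixed partition.}
Let $\mathcal U$ be the set of token distributions that are constant on each block.

\begin{theorem}[\citealp{sfa}]
\label{thm:projection}
For all logits and every partition, $\widehat{\va}$ is the unique minimizer of $\KL(\vb\|\va)$ over $\vb\in\mathcal U$, and $\widehat{\vy}=\sum_j\widehat a_j\vv_j$.
\end{theorem}

Appendix~\ref{app:projection} obtains this by averaging one logarithm.

\paragraph{Accuracy across spatial scales.}
The main result is stated in terms of the value ranges $R_V=\max_{j,k}\|\vv_j-\vv_k\|_\infty$ and $R_{V,B}=\max_{j,k\in B}\|\vv_j-\vv_k\|_\infty$.

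\begin{theorem}[\citealp{sfa}]
\label{thm:main}
Let $\eta\ge0$ and $\delta=\alpha\ln(1+\eta)$. If \eqref{eq:radial} and $\ell_B\le\eta r_B^-$ hold on each pooled block, then
\begin{align}
\KL(\widehat{\va}\|\va)&\le\frac{\delta^2}{8},
\label{eq:main-kl}\\
\|\vy-\widehat{\vy}\|_\infty&\le R_V\tanh\Bigl(\frac{\delta^2}{32}\Bigr)
+\tanh\Bigl(\frac{\delta}{4}\Bigr)\sum_Bp_BR_{V,B}.
\label{eq:main-out}
\end{align}
\end{theorem}

Appendix~\ref{app:lemma} proves the one inequality needed, and Appendix~\ref{app:main} deduces the theorem. The argument also yields smaller constants, recorded in Proposition~\ref{prop:refined}.

\section{Discussion and Limitations}

Table~\ref{tab:compare} lists the steps that change. The main saving is in its first row, where a lemma with its own proof becomes one line. Beyond algebra and the triangle inequality, our proof of Theorem~\ref{thm:main} uses only AM--GM, the bound $\tanh x\le x$ for $x\ge0$, and the fundamental theorem of calculus.

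\begin{table}[ht]
\centering
\small
\caption{Steps that differ between the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{lXX}
\toprule
Step & \citet{sfa} & This paper\\
\midrule
Block mass & Identify a second derivative with a tilted variance, bound the variance by the range, integrate twice & Put $f=z$ in the value estimate and integrate once\\[3pt]
Reweighting & Write total variation as an absolute deviation, bound it by a chord, maximize over the mean & Sum a termwise inequality and complete a square\\[3pt]
Passage to values & Bound a difference of means by total variation times range & The lemma is already about means\\[3pt]
KL identity & Expand and compare token-level and block-level divergences & Average one log ratio\\
\bottomrule
\end{tabularx}
\end{table}

The work done by Hoeffding's lemma is carried out in full, in \eqref{eq:mass}. That line proves the lemma for a uniform distribution on a finite list of numbers. The improvement in Proposition~\ref{prop:refined} is only a by-product: the mass bound of \citet{specht} is sharper, and we do not determine the best possible joint bound on the two output terms.

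\section{Conclusion}

The logarithmic mass error of a pooled block is an integral of its output error with the logits used as values. One elementary comparison of weighted means therefore proves the accuracy theorem for SFA at full strength.

\appendix

\section{Theoretical Details}

\paragraph{Organization and notation.}
We first compute the divergence, then prove the comparison of means, and finally apply it. For a real function $f$ on a finite set, put $\osc f=\max f-\min f$ and $\E_\mu f=\sum_j\mu_jf_j$. We write $\osc_Bf$ for the oscillation of $f$ restricted to $B$.

\subsection{The divergence identity}
\label{app:projection}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
For $j\in B$ we have $\ln(\widehat a_j/a_j)=\bar z_B-z_j+\ln(Z/\widehat Z)$. Average this against $\vb\in\mathcal U$. The terms $\bar z_B-z_j$ cancel within each block, leaving
\begin{equation}
\KL(\vb\|\va)=\KL(\vb\|\widehat{\va})+\ln(Z/\widehat Z).
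\label{eq:identity}
\end{equation}
A KL divergence is nonnegative and vanishes only when its arguments agree, so $\widehat{\va}\in\mathcal U$ is the unique minimizer. The output formula follows from $\sum_{j\in B}\widehat a_j\vv_j=\widehat p_B\bar{\vv}_B$.
\end{proof}

\subsection{One probability inequality}
\label{app:lemma}

\begin{lemma}
\label{lem:mean}
Let $\mu$ and $\nu$ be probability vectors on a finite set with $\mu_j\propto\nu_je^{h_j}$, where $\osc h\le\Delta$. For every real function $f$,
\[
|\E_\mu f-\E_\nu f|\le(\osc f)\tanh(\Delta/4).
\]
\end{lemma}

\begin{proof}
Constant $f$ is trivial, so rescale to $\min f=0$ and $\max f=1$. Put $P=\E_\mu f$, $Q=\E_\nu f$, and $D=P-Q$. Replacing $f$ by $1-f$ if necessary, we have $0\le D\le1$.

Multiply $\mu_j\nu_k\le e^\Delta\nu_j\mu_k$ by $f_j(1-f_k)\ge0$ and sum over $j$ and $k$. This gives $P(1-Q)\le e^\Delta Q(1-P)$. Since $e^\Delta\ge1$,
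\begin{align*}
(1+D)^2&=4P(1-Q)+(P+Q-1)^2\\
&\le e^\Delta\bigl[4Q(1-P)+(P+Q-1)^2\bigr]=e^\Delta(1-D)^2 .
\end{align*}
Taking square roots gives $D\le(e^{\Delta/2}-1)/(e^{\Delta/2}+1)=\tanh(\Delta/4)$.
\end{proof}

\subsection{Proof of the accuracy theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j,k$ in a pooled block $B$, we have $r_j\le r_k+\ell_B\le(1+\eta)r_k$, so $z_k-z_j=\alpha\ln(r_j/r_k)\le\delta$. Singletons have zero oscillation. Hence
\begin{equation}
\osc_Bz\le\delta\qquad\text{for every }B\in\mathcal P.
\label{eq:range}
\end{equation}
For $0\le t\le1$, let $\langle f\rangle_{B,t}=\sum_{j\in B}e^{tz_j}f_j\big/\sum_{j\in B}e^{tz_j}$. Lemma~\ref{lem:mean}, with $\nu$ uniform on $B$ and $h=tz$, gives
\begin{equation}
|\langle f\rangle_{B,t}-\bar f_B|\le(\osc_Bf)\tanh(t\delta/4).
\label{eq:block}
\end{equation}

\emph{Take $f$ to be the logits.}
Put $J_B=\ln(W_B/\widehat W_B)$, which is nonnegative by AM--GM. On $[0,1]$, the function $t\mapsto\ln\sum_{j\in B}e^{tz_j}$ runs from $\ln m_B$ to $\ln W_B$ and has derivative $\langle z\rangle_{B,t}$. By \eqref{eq:block} and $\tanh x\le x$,
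\begin{equation}
0\le J_B=\int_0^1\bigl(\langle z\rangle_{B,t}-\bar z_B\bigr)\,\mathrm dt
\le\int_0^1\delta\tanh(t\delta/4)\,\mathrm dt\le\frac{\delta^2}{8}.
\label{eq:mass}
\end{equation}
Summing $W_B\le e^{\delta^2/8}\widehat W_B$ over the blocks gives $\ln(Z/\widehat Z)\le\delta^2/8$. By \eqref{eq:identity} with $\vb=\widehat{\va}$, this is \eqref{eq:main-kl}.

\emph{Take $f$ to be a coordinate of the values.}
The corresponding coordinate of $\vy-\widehat{\vy}$ is
\[
\sum_Bp_B\langle f\rangle_{B,1}-\sum_B\widehat p_B\bar f_B
=\sum_B(p_B-\widehat p_B)\bar f_B+\sum_Bp_B\bigl(\langle f\rangle_{B,1}-\bar f_B\bigr).
\]
On the set of blocks, $p_B\propto\widehat p_Be^{J_B}$ with $\osc J\le\delta^2/8$, and the means $\bar f_B$ have oscillation at most $R_V$. By Lemma~\ref{lem:mean}, the first sum on the right has absolute value at most $R_V\tanh(\delta^2/32)$. By \eqref{eq:block}, the second has absolute value at most $\tanh(\delta/4)\sum_Bp_BR_{V,B}$. Maximizing over coordinates proves \eqref{eq:main-out}.
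\end{proof}

\subsection{By-products}

Geometry entered only through \eqref{eq:range}. The proof therefore also covers the extension in \citet{sfa} where a content term $u_j$ is added to \eqref{eq:radial}: one adds the largest $\osc_Bu$ over pooled blocks to $\delta$. Omitting the last inequality of \eqref{eq:mass} improves the constants, including the one in their block-level bound $\KL(\widehat{\vp}\|\vp)\le\delta^4/512$.

\begin{proposition}
\label{prop:refined}
Assume only \eqref{eq:range}. Put $\tau=\tanh(\delta/4)$ and $\kappa=4\ln\cosh(\delta/4)$, so that $\kappa<\delta^2/8$ when $\delta>0$. Then
\[
\KL(\widehat{\va}\|\va)\le\kappa,\qquad
\KL(\widehat{\vp}\|\vp)\le\frac{\kappa^2}{8},\qquad
\|\vy-\widehat{\vy}\|_\infty\le\frac{\tau^2}{2-\tau^2}R_V+\tau\sum_Bp_BR_{V,B}.
\]
\end{proposition}

\begin{proof}
The second integral in \eqref{eq:mass} equals $\kappa$, and $\tanh(\kappa/4)=\tau^2/(2-\tau^2)$. The preceding proof, with $0\le J_B\le\kappa$, thus gives the first and third bounds. For the second, let $\mu^t$ be the distribution on blocks proportional to $\widehat p_Be^{tJ_B}$. The same integration, with Lemma~\ref{lem:mean} applied to $f=J$ and $h=tJ$, gives
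\[
\KL(\widehat{\vp}\|\vp)=\ln\E_{\widehat{\vp}}e^{J}-\E_{\widehat{\vp}}J
=\int_0^1\bigl(\E_{\mu^t}J-\E_{\widehat{\vp}}J\bigr)\,\mathrm dt
\le\int_0^1\kappa\tanh(t\kappa/4)\,\mathrm dt\le\frac{\kappa^2}{8}.\qedhere
\]
\end{proof}

\end{document}
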